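# The Cramér–Rao Bound for Two-Dimensional Fourier Phase Retrieval of Random Images: Losing the Phases Costs a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much accuracy is lost when a random image is estimated from its oversampled Fourier magnitudes, without masks or a reference. The image is complex and has a known $n\times n$ support. Its real and imaginary parts are i.i.d., centered and sub-Gaussian, with a bounded density. For every integer oversampling factor $\kappa\ge2$, the ratio of the Cramér–Rao bound (CRB) without phases to the CRB with phases converges in probability to a finite constant that depends only on $\kappa$. This holds although the condition number diverges: the limiting fraction of Fisher eigenvalues below $\lambda$ is $\lambda^{2+o(1)}$. For Gaussian noise of relative amplitude at most $n^{-1-\epsilon}$, every global least-squares fit attains the CRB asymptotically. If the pixels are also Gaussian, no estimator does better. For Laplacian noise in the same range, least squares attains twice the CRB.

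## I. Introduction

*Fourier phase retrieval* is the reconstruction of an image from the moduli of its Fourier transform. Let $\Lambda=\{-\frac{n-1}2,\dots,\frac{n-1}2\}^2$ and $N=n^2$. The transform of an image $\mathbf x\in\mathbb C^\Lambda$ is
$$X(z)=\frac1n\sum_{j\in\Lambda}x_je^{2i\,j\cdot z/n},\qquad z\in\mathbb C^2 .$$
It has period $\pi n$ in each variable, up to sign. For an integer $\kappa\ge2$, the oversampled DFT grid $\mathcal T=\frac\pi\kappa\{0,\dots,\kappa n-1\}^2$ has $M=\kappa^2N$ points. The data are
$$y_t=|X(t)|+\sigma\nu_t,\qquad t\in\mathcal T,\tag{1}$$
where the $\nu_t$ are i.i.d. with mean zero and variance one, and are independent of $\mathbf x$.

Qian *et al.* [1] derived the CRB for noise added to magnitudes, in the Laplacian and Gaussian cases. Their algorithms came close to it in simulations with random masks. They also stressed that most instruments record unmasked 2D Fourier magnitudes with $\kappa=2$. Their formula contains the pseudo-inverse of a $2N\times2N$ matrix, and it does not reveal how the bound for such an instrument grows with $N$.

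For unmasked data, generic uniqueness is classical [2], [3]. Cederquist and Wackerman [4] derived a CRB for 2D Fourier intensities. Bandeira *et al.* [5] used Fisher information to measure average-case stability for general frames, and Elser and Eisebitt [6] proposed an information-theoretic criterion for tolerable noise. The closest geometric work is that of Barnett *et al.* [7]. They traced the ill-conditioning of the problem to differences of translates of the image, which are the weak directions that appear below. Recent guarantees for coded diffraction [8], [9] require random masks. We know of no earlier proof that the CRB per pixel in (1) stays bounded as the image grows.

**Contributions:** For complex images with i.i.d. pixels satisfying Assumption (A) below, we prove two results.

1. The loss of the phases multiplies the CRB by a factor that converges to a finite constant $c_\kappa$, independent of the pixel law (Theorem II.1). This includes $\kappa=2$.
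2. If $\sigma\le n^{-1-\epsilon}$ and the noise has all moments, the squared error of global least squares is asymptotically $2c_\kappa N\sigma^2/\kappa^2$. For Gaussian pixels and noise, this is optimal among all estimators (Theorem III.1).

The mechanism is as follows. Multiplying $X$ by a slowly varying phase preserves $|X|$. Such a perturbation is visible only because it pushes part of the image out of $\Lambda$, and at frequency $k$ that part has relative size $|k|/n$. In two dimensions, $\sum_{0<|k|\le n}n/|k|=O(N)$. A cost of $|k|^2/n^2$, as in nearest-neighbor synchronization [10], would give an extra factor $\log n$. Most of the proof shows that there are essentially no other weak directions.

We use the $\bar\partial$ approach to division of analytic functions [11]. The study of stability through a holomorphic quotient appears in Gabor phase retrieval [12]. Separating an image from its twin through their zero sets goes back to [13].

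**Notation:** Capital letters $X,H,\dots$ denote the transforms of images $\mathbf x,\mathbf h,\dots$, and $|\cdot|$ is the Euclidean norm. We put
$$f^\#(z)=\overline{f(\bar z)},\qquad w(z)=e^{|\Im z_1|+|\Im z_2|}.$$
The *associates* of $\mathbf x$ have transforms $e^{i\varphi}X$ or $e^{i\varphi}X^\#$, and $\mathrm{dist}$ is the distance modulo associates. The norms $\|\cdot\|_p$ and the product $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure on $\mathbb T=(\mathbb R/\pi n\mathbb Z)^2$. The root mean square over $\mathcal T$ is $\|\cdot\|_{\mathcal T}$. Because $\kappa\ge2$, it equals $\|\cdot\|_2$ on transforms and on linear combinations of products $\bar XH$. Balls and polydiscs in $\mathbb C^2$ are written $B(a,r)$ and $\mathcal D(a,r)$. Multiplicative constants may depend on all fixed parameters, but an exponent $C$ without a subscript is absolute.

## II. Cramér–Rao Bound Analysis

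### A. The Limit of the Bound

The following is assumed throughout.

**Assumption (A).** The variables $\Re x_j,\Im x_j$ are i.i.d. Their law does not depend on $n$ and has mean zero, variance $1/2$, sub-Gaussian tails and a bounded density.

Regard $\mathbb C^\Lambda$ as $\mathbb R^{2N}$ and define
$$(\mathbf J\mathbf h)_t=\frac{\Re\big(\overline{X(t)}H(t)\big)}{|X(t)|},\qquad \mathbf Q=\kappa^{-2}\mathbf J^T\mathbf J .$$
The Rayleigh quotient of $\mathbf Q$ is $\|\mathbf{Jh}\|_{\mathcal T}^2/\|H\|_2^2\in[0,1]$. Moreover, $\mathbf{Qx}=\mathbf x$, $\mathbf Q(i\mathbf x)=0$ and $\operatorname{trace}\mathbf Q=N$.

The Fisher information matrix is $\iota\kappa^2\sigma^{-2}\mathbf Q$, where $\iota=1$ for Gaussian noise and $\iota=2$ for Laplacian noise [1]. Hence
$$\mathrm{CRB}=\frac{\sigma^2}{\iota\kappa^2}\operatorname{trace}\mathbf Q^\dagger,\qquad \mathrm{CRB}_0=\frac{2N\sigma^2}{\iota\kappa^2}.$$
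Here $\mathrm{CRB}_0$ is the bound when $\Re X(t)$ and $\Im X(t)$ are both observed, each with noise of the same law.

**Theorem II.1.** *There is a probability measure $\mu_\kappa$ on $[0,1]$, depending only on $\kappa$, such that the following hold for every $\epsilon>0$ as $n\to\infty$.*

*(a) With probability tending to one, $\mathbf Q$ has rank $2N-1$ and its nonzero eigenvalues exceed $n^{-1-\epsilon}$.*

*(b) The empirical eigenvalue distribution of $\mathbf Q$ converges weakly in probability to $\mu_\kappa$, and*
$$c\lambda^2\le\mu_\kappa([0,\lambda])\le C_\epsilon\lambda^{2-\epsilon},\qquad 0<\lambda\le1 .$$

*(c) In probability,*
$$\frac{\mathrm{CRB}}{\mathrm{CRB}_0}\longrightarrow c_\kappa:=\int\frac{d\mu_\kappa(\lambda)}\lambda\in(2,\infty).$$

*Proof:* See Appendix D, which rests on Proposition II.1 below. ∎

*Remark II.1:* The second dimension is essential. For one-dimensional signals, Steps 1 and 3 of Appendix D give a limit law with $\mu([0,\lambda])\ge c\lambda$, so the integral in (c) diverges.

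### B. The Weak Directions

Take parameters $100\le Y\le\min(K,n^{1/4})$. A trigonometric polynomial
$$\Theta(z)=\sum_{k\in\mathbb Z^2,\ |k|_\infty\le n/\sqrt Y}\Theta_ke^{2ik\cdot z/n}$$
is called *slow*. Working modulo the periods, put
$$\Omega=\{|\Im z_1|\le Y,\ \Im z_2=20\}\cup\{|\Im z_2|\le Y,\ \Im z_1=20\},\qquad \mathbb T'=\mathbb T+(20i,20i).$$
Fix a maximal $\frac14$-separated subset of $\Omega$, and call its $O(NY)$ elements *nodes*. A node $a$ is *good* for a pair of transforms $(X,F)$ if both of the following hold, and *bad* otherwise:

- $|X|,|F|\le Kw$ on $B(a,8)$;
- $|X|+|F|\ge w/K$ on two spheres centered at $a$, one with radius in $[1,2]$ and one with radius in $[5,6]$.

**Lemma II.1.** *Given transforms $X,F$, there is a linear map from pairs of transforms $(H,G)$ to slow polynomials $\Theta$ such that $\|\Theta\|_2\le K^C(\|H\|_2+\|G\|_2)$ and*
$$\|H-\Theta X\|_2^2\le K^C\Big[\|FH-XG\|_2^2+e^{-\sqrt Y}\big(\|H\|_2^2+\|G\|_2^2\big)+\mathcal B\Big],$$
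*where*
$$\mathcal B=\frac1N\sum_{a\ \rm bad}\int_{B(a,9)}\frac{|H|^2+|G|^2}{w^2}+\frac1N\int_{\mathbb T'}|\Theta X|^2\,1_{\{|X|>Kw\}} .$$
*In particular, $\mathcal B=0$ if all nodes are good.*

*Proof:* See Appendix A. ∎

**Lemma II.2.** *For every $p$ there is $\delta\in(0,1)$ such that, when $Y=K^\delta$, each node is bad for $(X,X^\#)$ with probability at most $C_pK^{-p}$.*

*Proof:* See Appendix B. ∎

Let $P^\perp$ remove the frequencies in $\Lambda$. For $0<|k|_\infty\le n/\sqrt Y$, define
$$v_k=\frac{\#\{j\in\Lambda:j+k\notin\Lambda\}}N\in\Big[\frac{|k|_\infty}n,\frac{2|k|_\infty}n\Big],\qquad \|\Theta\|_\circ^2=\sum_{k\ne0}v_k|\Theta_k|^2 .$$
Let $\mathbf L$ have entries $x_{l-k}/\sqrt{Nv_k}$, where $l\in(\Lambda+\mathbb Z^2)\setminus\Lambda$ and $\mathbf x$ is extended by zero. Then
$$\|P^\perp(\Theta X)\|_2=\big|\mathbf L(\sqrt{v_k}\,\Theta_k)_k\big| .$$

**Lemma II.3.** *For every even $p$, $\ \mathbb E\operatorname{trace}(\mathbf L^H\mathbf L-\mathbf I)^p\le C_pNY^{-(p-2)/4}$.*

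*Proof:* See Appendix C. ∎

Let $\mathcal N(\lambda)$ count the eigenvalues at most $\lambda$ of $\mathbf Q$ on the invariant subspace $\{\langle H,X\rangle=0\}$.

**Proposition II.1.** *Fix $\epsilon\in(0,\frac14)$ and $p$. There is $\lambda_0>0$ such that, for $n^{-2}\le\lambda\le\lambda_0$,*
$$\mathcal N(\lambda)\le16\lfloor n\lambda^{1-\epsilon}\rfloor^2+D,\qquad D\ge0,\quad\mathbb ED\le C_{\epsilon,p}N\lambda^p .$$

*Proof:* Take $K=\lambda^{-\epsilon'}$, with $\epsilon'$ a small multiple of $\epsilon$. Take $Y=K^\delta$ from Lemma II.2, applied with a sufficiently large exponent. Use Lemma II.1 with $F=X^\#$ and $G=-H^\#$. Then $FH-XG=2\Re(\bar XH)$ on $\mathbb T$, and $\Theta$ is real-linear in $H$.

Consider the three nonnegative quadratic forms
$$\mathcal B,\qquad \|XH1_{\{|X|>K\}}\|_{\mathcal T}^2,\qquad\|(\Theta-\Theta_0)X1_{\{|X|>K\}}\|_2^2 .$$
Relative to $\|H\|_2^2$, the form $|H(z)|^2$ has trace at most $2Nw(z)^2$. For $z\in\mathbb T\cup\mathbb T'$, the forms $|\Theta(z)|^2$ and $|\Theta(z)-\Theta_0|^2$ have trace at most $K^CN$. All moments of $X/w$ are bounded. With Lemma II.2, each of the three forms therefore has expected trace $O(N\lambda^{p+2})$.

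Restrict $H$ to be orthogonal to the eigenvectors of these forms with eigenvalues above $\lambda^2$. Also require $(\sqrt{v_k}\Theta_k)_k$ to be orthogonal to the eigenvectors of $\mathbf L^H\mathbf L$ with eigenvalues below $\frac12$. By the trace bounds and Lemma II.3 with a large exponent, the number $D$ of real constraints has mean $O(N\lambda^p)$.

Put $E=H-\Theta X$, so that $P^\perp(\Theta X)=-P^\perp E$. On the restricted subspace, $\|\Theta\|_\circ^2\le2\|E\|_2^2$ and
$$\|\Re(\bar XH)\|_2^2\le K^2\|\mathbf{Jh}\|_{\mathcal T}^2+\lambda^2\|H\|_2^2 .$$
Hence
$$\|E\|_2^2+\|\Theta\|_\circ^2\le K^C\big(\|\mathbf{Jh}\|_{\mathcal T}^2+\lambda^2\|H\|_2^2\big).$$

Finally, impose $\Theta_k=0$ for $0<|k|_\infty\le n\lambda^{1-\epsilon}$. This adds at most $16\lfloor n\lambda^{1-\epsilon}\rfloor^2$ real constraints and gives $\|\Theta-\Theta_0\|_2^2\le\lambda^{\epsilon-1}\|\Theta\|_\circ^2$. If $\langle H,X\rangle=0$, then
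$$\|H\|_2^2\le\|H-\Theta_0X\|_2^2\le K^C\lambda^{\epsilon-1}\big(\|\mathbf{Jh}\|_{\mathcal T}^2+\lambda^2\|H\|_2^2\big).$$
Our choices make $K^C\lambda^\epsilon\le\frac14$, so $\|\mathbf{Jh}\|_{\mathcal T}^2\ge3\lambda\|H\|_2^2$. The min–max principle finishes the proof. ∎

## III. Attaining the Bound

Let $\hat{\mathbf x}$ be any global minimizer of $\sum_t(y_t-|X'(t)|)^2$ over images $\mathbf x'$. This is the Gerchberg–Saxton criterion, and it corresponds to the case $p=2$ in [1].

**Theorem III.1.** *Fix $\epsilon\in(0,1)$ and let $0<\sigma\le n^{-1-\epsilon}$.*

*(a) If the noise law is fixed and has moments of all orders, then*
$$\frac{\mathrm{dist}(\hat{\mathbf x},\mathbf x)^2}{2N\sigma^2/\kappa^2}\longrightarrow c_\kappa\quad\text{in probability.}$$
*Thus the squared error is asymptotic to $\mathrm{CRB}$ in Gaussian noise and to $2\,\mathrm{CRB}$ in Laplacian noise.*

*(b) If the pixels and the noise are Gaussian, then for every sequence of estimators $\check{\mathbf x}$ and every $\delta>0$,*
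$$\Pr\big\{\mathrm{dist}(\check{\mathbf x},\mathbf x)^2\le(1-\delta)\,\mathrm{CRB}\big\}\to0 .$$

*Proof:* See Appendix F. ∎

Fisher information is local, so part (a) also requires us to exclude distant images that fit the data.

**Lemma III.1.** *Fix $\epsilon,\delta>0$. There are fixed positive powers $Y\le K\le n^\delta$ of $n$ for which the following holds with probability tending to one. Whenever a transform $X'$ satisfies*
$$\big\||X'|^2-|X|^2\big\|_2\le n^{-1-\epsilon},\tag{2}$$
*either all nodes are good for $(X,X'^\#)$, or all nodes are good for $(X,X')$.*

*Proof:* See Appendix E. ∎

**Proposition III.1.** *Fix $\epsilon,\delta>0$. With probability tending to one, both of the following hold.*

*(i) Every transform $H$ with $\Im\langle H,X\rangle=0$ satisfies*
$$\|H\|_4\le n^{1/2+\delta}\|\Re(\bar XH)\|_2,\qquad\|H\|_\infty\le n^{1+\delta}\|\Re(\bar XH)\|_2 .$$

*(ii) Every $X'$ satisfying (2) has an associate $X''$ with $\Im\langle X'',X\rangle=0$ and $\|X''-X\|_4\le n^{-1/2-\epsilon+\delta}$.*

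*Proof:* Let $Y$ and $K$ be small powers of $n$, supplied by Lemma II.2 for (i) and by Lemma III.1 for (ii). With probability tending to one, all relevant nodes are good, $\mathbf L^H\mathbf L\succeq\frac12\mathbf I$, $\|X\|_\infty\le K$ and $\|X\|_2\ge\frac12$.

Suppose that a transform is written $H=\Theta X+E$ with $\Theta$ slow. Then $\|\Theta\|_\circ\le2\|E\|_2$. Since $E$ has $O(N)$ frequencies, $\|E\|_\infty\le Cn\|E\|_2$ and $\|E\|_4\le C\sqrt n\|E\|_2$. The Sobolev embedding $H^{1/2}\subset L^4$ on the 2-torus gives $\|\Theta-\Theta_0\|_4\le C\sqrt n\|\Theta\|_\circ$. The bound $\sum v_k^{-1}\le CN$ gives $\|\Theta-\Theta_0\|_\infty\le Cn\|\Theta\|_\circ$. Therefore
$$\|H-\Theta_0X\|_4\le K^C\sqrt n\,\|E\|_2,\qquad\|H-\Theta_0X\|_\infty\le K^Cn\|E\|_2 .\tag{3}$$
Taking the inner product with $X$ shows that (3) remains true with $\Theta_0$ replaced by $b=\langle H,X\rangle/\|X\|_2^2$.

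For (i), apply Lemma II.1 with $(F,G)=(X^\#,-H^\#)$. Here $|b|\le4\|\Re(\bar XH)\|_2$, and the exponentially small term is absorbed on the left.

For (ii), pass to an associate for which all nodes are good for $(X,X'^\#)$ and $\langle X',X\rangle\ge0$. Apply Lemma II.1 with $(F,H,G)=(X'^\#,X',X^\#)$. By (3), $\|X'-bX\|_4\le K^Cn^{-1/2-\epsilon}$. Since $\big|\|X'\|_2^2-\|X\|_2^2\big|\le n^{-1-\epsilon}$, a bound of the same form holds for $|b-1|$. ∎

## IV. Conclusion

For complex images satisfying (A), discarding the Fourier phases raises the CRB by a factor that stays bounded as the image grows, even at twofold oversampling. For Gaussian pixels and noise at signal-to-noise ratio at least $N^{1+\epsilon}$, this factor is the exact asymptotic price of the missing phases.

We have not treated real or nonnegative images, loose supports, or attainability at larger noise levels. We make no claim about the cost of computing $\hat{\mathbf x}$, and we have no closed form for $c_\kappa$.

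## Appendix A: Proof of Lemma II.1

Write $R=FH-XG$. Let $e_a=\sup_{B(a,8)}|R|/w^2$ at good nodes, and $e_a=\sup_{B(a,8)}(|H|+|G|)/w$ at bad nodes.

*Step 1: local division.* We construct holomorphic functions $\Theta^a$, linear in $(H,G)$, such that on $B(a,4)$,
$$|H-\Theta^aX|+|G-\Theta^aF|\le K^Ce_aw,\qquad|\Theta^a|\le K^C\sup_{B(a,8)}\frac{|H|+|G|}w .\tag{4}$$
At a bad node take $\Theta^a=0$. At a good node, divide the four transforms by $w(a)$. Near the outer sphere, put
$$d=|X|^2+|F|^2,\qquad f=(\bar XH+\bar FG)/d .$$
Then
$$H-fX=\bar FR/d,\qquad G-fF=-\bar XR/d .$$
Applying $\bar\partial$ gives $X\bar\partial f=-R\,\bar\partial(\bar F/d)$ and $F\bar\partial f=R\,\bar\partial(\bar X/d)$. So $|\bar\partial f|\le K^Ce_a$ on that sphere.

On the unit sphere of $\mathbb C^2$, let $Z=z_2\partial_{\bar z_1}-z_1\partial_{\bar z_2}$. The operator $Z^*Z$ acts on spherical harmonics of bidegree $(p,q)$ as multiplication by $q(p+1)$ [14]. Hence $\|f-Sf\|_{L^2}\le\|Zf\|_{L^2}$, where $S$ is the orthogonal projection onto the Hardy space.

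Rescale this inequality to our sphere and set $\Theta^a=Sf$. The functions $H-\Theta^aX$ and $G-\Theta^aF$ belong to the Hardy space and have norms at most $K^Ce_a$. Interior estimates give (4).

*Step 2: patching.* Suppose $|a-a'|\le1$ and $a$ is good. On the inner sphere of $a$, (4) gives
$$|\Theta^a-\Theta^{a'}|\le K^C(e_a+e_{a'}).$$
The maximum principle extends this to $B(a,1)$. If both nodes are bad, the difference is zero.

Take a partition of unity $\chi_a$ near $\Omega$, with supports in $B(a,\frac12)$ and bounded gradients. Put $\Phi=\sum\chi_a\Theta^a$. This function is periodic, because all four transforms acquire the same sign under a period. Both $|H-\Phi X|/w$ and $|\bar\partial\Phi|$ are bounded by $K^C$ times the sum of the nearby $e_a$.

Parseval's identity gives $\|R(\cdot+iu)\|_2\le w(iu)^2\|R\|_2$ and $\|H(\cdot+iu)\|_2\le w(iu)\|H\|_2$. By the sub-mean value inequality,
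$$\frac1N\sum_ae_a^2\le C\big(Y\|R\|_2^2+\mathcal B\big),\qquad\frac1N\Big(\int_\Omega+\int_{\mathbb T'}\Big)|\Phi|^2\le K^C\big(\|H\|_2^2+\|G\|_2^2\big).\tag{5}$$

*Step 3: high frequencies.* Fix $z_2$ with $\Im z_2=20$. Let $\Phi_k(u)$ and $\Psi_k(u)$ be the Fourier coefficients of $\Phi$ and $\partial_{\bar z_1}\Phi$ on the line $\Im z_1=u$. With $\omega=2k/n$,
$$|\partial_u(e^{\omega u}\Phi_k)|=2e^{\omega u}|\Psi_k| .$$
Integrate to $u=20$, starting in $[-Y,1-Y]$ if $\omega>0$ and in $[Y-1,Y]$ if $\omega<0$. Average over the starting point. For $|k|>n/\sqrt Y$ this gives
$$|\Phi_k(20)|\le\int_{-Y}^Y\big(2|\Psi_k(u)|+e^{-\sqrt Y}|\Phi_k(u)|\big)\,du .$$
The same holds with the variables exchanged.

Let $\Theta$ be the slow polynomial obtained by truncating the Fourier series of $\Phi$ on $\mathbb T'$. By Parseval and (5), $N^{-1}\int_{\mathbb T'}|\Phi-\Theta|^2$ obeys the bound claimed for $\|H-\Theta X\|_2^2$.

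On $\mathbb T'$, use $|H-\Theta X|\le|H-\Phi X|+Kw|\Phi-\Theta|$ where $|X|\le Kw$. At the other points the nearest node is bad, and we use $|H-\Theta X|\le|H|+|\Theta X|$. Finally, $\Theta$ and $H-\Theta X$ have degree $O(n)$, so their $L^2$ norms on $\mathbb T$ and $\mathbb T'$ are comparable. ∎

## Appendix B: Proof of Lemma II.2

**Lemma B.1.** *Let $z^1,\dots,z^q\in\mathcal D(b,r)$, where $b\in\mathbb R^2$ and $C_q\le r\le\sqrt n$. Suppose their mutual distances are at least $s$, where $s\le1$. Then every subvector of*
$$\Big(\frac{(X,\partial_1X,\partial_2X)(z^l)}{w(z^l)}\Big)_{l\le q}\in\mathbb C^{3q}$$
*has a density bounded by $(r/s)^{C_q}$.*

*Proof:* A rank-$d$ orthogonal projection of a vector with independent coordinates, whose densities are at most $A$, has density at most $(CA)^d$ [15]. It therefore suffices to show that the displayed linear map of $\mathbf x$ has a right inverse of norm at most $(r/s)^{C_q}$.

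Fix one of the points $\zeta$ and put $k=\lfloor n/4r\rfloor$. Choose the corner of $\Lambda$ at which $|e^{2ij\cdot\zeta/n}|$ is largest. Place a $k\times k$ square at distance $2qk$ from both adjacent sides. A unit-norm image on this square, with constant modulus and suitable phases, has a transform $U^0$ with $|U^0(\zeta)|\ge c_qw(\zeta)/r$.

For $\zeta'\in\mathcal D(b,r)$ and $m\in\{1,2\}$, define
$$g_{m,\zeta'}(z)=e^{2ik(z_m-\zeta_m')/n}-1 .$$
This function has bounded coefficients, and $|g_{m,\zeta'}(\zeta)|\ge c|\zeta_m-\zeta'_m|/r$. For each of the other points $\zeta'$, multiply $U^0$ by $g_{m,\zeta'}^2$, where $m$ maximizes $|\zeta_m-\zeta_m'|$. Call the product $U$.

The functions $U$, $Ug_{1,\zeta}$ and $Ug_{2,\zeta}$ are transforms of images on $\Lambda$ of bounded norm. Their values and gradients vanish at the other points. At $\zeta$, their normalized values and gradients form a triangular matrix with bounded entries and diagonal entries of modulus at least $(s/r)^{C_q}$. This yields the right inverse. ∎

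All moments of $X(z)/w(z)$ are bounded uniformly in $z$ and $n$. By subharmonicity, the same is true of the supremum over a ball of fixed radius. So $|X|,|X^\#|\le Yw$ on $B(a,8)$ outside an event of probability $C_{p'}Y^{-p'}$, for any $p'$.

Suppose these bounds hold. Fix $q$ spheres about $a$ with distinct radii in $[1,6]$, and suppose that each contains a point where $|X|+|X^\#|<w/K$. Each sphere has a $(KY)^{-1}$-net of size $C(KY)^3$, and some point $z$ of this net satisfies $|X(z)|+|X(\bar z)|\le Cw(z)/K$.

The $q$ selected points and their conjugates are separated by a constant, because $B(a,8)$ stays away from $\mathbb R^2$. By Lemma B.1, the event under consideration has probability at most
$$C(KY)^{3q}\,Y^{C_q}K^{-4q}=C\,Y^{C_q'}K^{-q}.\tag{6}$$
Take $q\ge2p$, then $\delta$ with $\delta C_q'\le q/2$, and then $p'\ge p/\delta$. Apply (6) in each of the two ranges of radii. ∎

## Appendix C: Proof of Lemma II.3

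Each diagonal entry of $\mathbf L^H\mathbf L-\mathbf I$ is an average of at least $n$ independent variables $|x_j|^2-1$. Its $p$th moment is $O(n^{-p/2})$, which suffices for the diagonal part.

The off-diagonal part has entries $\sum_{j\ne j'}\bar x_jx_{j'}A(j,j',k,k')$, where
$$A(j,j',k,k')=\frac{1_{\{j+k=j'+k'\notin\Lambda,\ k\ne k'\}}}{N\sqrt{v_kv_{k'}}}.$$
Split the pixels into real and imaginary parts. Decoupling [16], symmetrization and the contraction principle replace them by two independent Gaussian families, at the cost of a constant.

We then use the iterated noncommutative Khintchine inequality [17, Sec. 9.8]. It bounds the $L^p$ norm of the Schatten $p$-norm of this matrix by $C_p$ times the largest Schatten $p$-norm of four deterministic matrices. These are formed from $A$ by attaching each of $j,j'$ either to the row index $k$ or to the column index $k'$. Put
$$\beta=N^{-1}\sum_kv_k^{-1}\le8/\sqrt Y\le1 .$$

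- If the row index is $k$ alone, the rows have disjoint supports and squared norms at most $\beta$. The operator norm is at most $\sqrt\beta$. The case of column index $k'$ alone is symmetric.
- If the row index is $(j,k)$, the matrix is block diagonal according to $j+k=j'+k'$. If it is $(j',k)$, the matrix is block diagonal according to $j'-k=j-k'$. Each block is dominated entrywise by a submatrix of the rank-one matrix $(N\sqrt{v_kv_{k'}})^{-1}$, whose norm is $\beta$.

The four matrices have the same squared Frobenius norm, which is at most $CN$ by the first case. The $p$th powers of their Schatten norms are therefore at most $CN\beta^{(p-2)/2}$. ∎

## Appendix D: Proof of Theorem II.1

Apply Proposition II.1 with $\lambda=n^{-1-2\epsilon}$ and $p=3$. The first term vanishes and $\mathbb ED\to0$. Since $\epsilon$ is arbitrary, this proves (a).

*Step 1: the limit law.* Let $\boldsymbol\Pi$ be the orthogonal projection of $\mathbb C^{\mathcal T}$ onto the sampled transforms. Its kernel is $\kappa^{-2}\gamma_n(t-t')$, where
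$$\gamma_n(u)=\prod_{m=1,2}\frac{\sin u_m}{n\sin(u_m/n)} .$$
Let $\mathbf W$ project coordinate $t$ onto the real line spanned by $X(t)$. As real operators, $\operatorname{trace}\mathbf Q^p=\operatorname{trace}(\boldsymbol\Pi\mathbf W)^p$ for $p\ge1$.

Multiply the kernel of $\boldsymbol\Pi$ by a product of periodic triangular weights of width $\ell$ grid steps, and call the result $\boldsymbol\Pi_\ell$. The weight matrix is positive semidefinite with unit diagonal, so $0\preceq\boldsymbol\Pi_\ell\preceq\mathbf I$. On a centered period, $|\gamma_n(u)|\le C\prod(1+|u_m|)^{-1}$. Hence $\|\boldsymbol\Pi-\boldsymbol\Pi_\ell\|_F^2/M\to0$ as $\ell\to\infty$, uniformly for large $n$. Replacing $\boldsymbol\Pi$ by $\boldsymbol\Pi_\ell$ thus changes each normalized trace by an amount that tends to zero as $\ell\to\infty$.

For fixed $\ell$ and $p$, the normalized trace of $(\boldsymbol\Pi_\ell\mathbf W)^p$ is an average of bounded functions of $X$ on windows of fixed size. These functions are almost everywhere continuous, and their coefficients converge as $n\to\infty$.

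We have $\mathbb EX(t)\overline{X(t')}=\gamma_n(t-t')$ and $\mathbb EX(t)X(t')=0$. By the Lindeberg theorem, the values on two windows whose distance on $\mathbb T$ tends to infinity converge to independent copies of one circular Gaussian field. The mean of the average therefore converges, and its variance tends to zero. So all spectral moments converge in probability to limits that depend only on $\kappa$. These limits define $\mu_\kappa$.

*Step 2: the upper bound and (c).* Proposition II.1 gives $\mathbb E\mathcal N(\lambda)\le C_\epsilon N\lambda^{2-2\epsilon}$ for $n^{-2}\le\lambda\le1$. This proves the upper bound in (b). Summation over dyadic intervals also gives
$$\mathbb E\,\frac1{2N}\sum_{n^{-2}\le\lambda_l\le\lambda}\frac1{\lambda_l}\le C\sqrt\lambda ,$$
where the $\lambda_l$ are the eigenvalues of $\mathbf Q$. Together with (a) and Step 1, this proves the convergence in (c) and the finiteness of $c_\kappa$.

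*Step 3: the lower bound.* Fix a small $\lambda$. Let $\theta$ range over the real trigonometric polynomials with frequencies $|k|_\infty\le\lambda n$, a space of dimension $d\asymp\lambda^2N$. Put $H=i\theta X-P^\perp(i\theta X)$. Then
$$\|\mathbf{Jh}\|_{\mathcal T}^2\le\|P^\perp(\theta X)\|_2^2 ,$$
and the form on the right has expected trace at most $2\lambda d$.

The Gram matrix of $\theta\mapsto\theta X$ has mean $\mathbf I$, and its entries have variance $O(1/N)$. Its expected squared Frobenius distance from $\mathbf I$ is thus at most $Cd^2/N$, a small multiple of $d$.

By Markov's inequality, with probability at least $\frac12$ there is a subspace of dimension at least $d/2$ on which $\|\mathbf{Jh}\|_{\mathcal T}^2\le C\lambda\|\theta\|_2^2$ and $\|H\|_2^2\ge\|\theta\|_2^2/4$. Since $\mu_\kappa$ is deterministic, the lower bound in (b) follows.

Finally, $\mu_\kappa$ has mean $\frac12$ and is not a point mass. Jensen's inequality gives $c_\kappa>2$. ∎

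## Appendix E: Proof of Lemma III.1

At each zero of $X$, one of $X'$ and $X'^\#$ must be small. We show that it is the same one throughout, apart from a few small exceptional sets. The argument is a quantitative form of the classical vanishing-theorem proof that an ample divisor is connected.

Choose $K_2$, $K_1$, $1/s$ and $r$, in this order, as fixed positive powers of $n$. Each exponent is sufficiently small in terms of $\epsilon$, $\delta$ and the preceding exponents. Put
$$Y=\sqrt r,\qquad K=K_2^4,\qquad\rho=K_1^{-2},\qquad\eta=2n^{-\epsilon}.$$
Choose constants $q_m$ with $K_m^{q_m/2}\ge n^5$, and let $q=q_1+2q_2$.

With probability tending to one, $|X|\le Y$ on $\mathbb T$, and hence $|X|\le Yw$ on $\mathbb C^2$. If (2) holds, the Cauchy–Schwarz inequality for the Fourier coefficients gives
$$|X'X'^\#-XX^\#|\le\eta w^2,\qquad\text{and consequently}\qquad|X'|\le2Yw .\tag{7}$$

*Step 1: exceptional points.* A *test line* is a complex line on which one coordinate has a fixed value in $\frac\rho{20}(\mathbb Z[i]+\frac i2)$. A point is *exceptional* if either

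- $|X|+|\nabla X|\le w/K_1$ there, or
- it lies on a test line and $|X|+|X^\#|\le w/K_2$ there.

Fix an integer point $b$. Suppose $\mathcal D(b,2r)$ contains $q_1$ points of the first kind that are $s$-separated. Move them to a net of mesh $(YK_1)^{-1}$, which has $C(rYK_1)^4$ points. Each then imposes six real conditions of width $C/K_1$. By Lemma B.1, the probability is at most $(r/s)^{C_{q_1}}K_1^{-2q_1}\le n^{-5}$.

Next suppose there are $q_2$ points of the second kind, each at distance at least $s$ from the earlier ones and their conjugates. Each is also at distance at least $\rho/20$ from its own conjugate. A net of mesh $(YK_2)^{-1}$ on the test lines has at most $K_1^CK_2^2$ points. Each point imposes four real conditions of width $C/K_2$. The probability is at most $K_1^{C_{q_2}}K_2^{-2q_2}\le n^{-5}$.

Greedy selection and a union bound give the following with probability tending to one. For every integer point $b\in[-1,\pi n+1]^2$, the exceptional points of $\mathcal D(b,2r)$ lie within $s$ of at most $q$ *centers* in that polydisc.

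Around every node, fix $q^2+q_2$ equally spaced spheres in each range of radii. By (6), we may also assume that in each range fewer than $q_2$ of them contain a point with $|X|+|X^\#|<w/K_2$. The rest of the proof is deterministic.

*Step 2: labels.* Call a zero of $X$ *regular* if $|\nabla X|\ge w/K_1$ and $|X^\#|\ge w/(2K_2)$ there. Cauchy's estimates applied to (7) show that $|\nabla(X'X'^\#)|\ge w^2/(4K_1K_2)$ at such a zero. Therefore
$$\max(|X'|,|X'^\#|)\ge w/K_2^2\quad\text{at regular zeros.}\tag{8}$$

Let $\zeta\in\mathcal D(b,2r-1)$ be a zero at distance more than $2s$ from the centers. By the implicit function theorem, the zero set near $\zeta$ is a graph of slope at most 2 over a disc of radius $\rho$ in one coordinate. This graph contains all zeros within $\rho$ of $\zeta$, and it contains no exceptional point. Above the concentric disc of radius $\rho/8$ it meets a test line, necessarily at a regular zero.

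Restrict $X'/w(\zeta)$ and $X'^\#/w(\zeta)$ to the graph. Call the restrictions $f_1,f_2$, ordered so that $f_2$ is the larger at that regular zero. Both are bounded by $CY$, and $|f_1f_2|\le C\eta$. By (8) and the Poisson inequality, the boundary mean of $\log(CY/|f_2|)$ is $O(\log K_2)$. A second use of the Poisson inequality gives $|f_1|\le\eta K_2^C$ on the disc of radius $\rho/2$.

Give $\zeta$ the label 1 if $|X'|\le w/K_2^3$ at all zeros joined to $\zeta$ by a path of length less than $\rho/2$ in the zero set. Give it the label 0 if the same holds for $X'^\#$. At least one label applies by the preceding paragraph, and (8) excludes both applying. Each condition is closed. So the label is locally constant, and it does not depend on $b$.

At nonexceptional points, Rouché's theorem gives
$$|X|\ge K_1^{-C}w\,\min\big(1,\text{distance to the zero set}\big).\tag{9}$$
Work in $\mathcal D(b,2r-2)$ at distance more than $4s$ from the centers. There, zeros with different labels are at least $\rho$ apart. Mollify, at scale $\rho/4$, the indicator of the $\rho/2$-neighborhood of the zeros labeled 1. The resulting function $\psi$ equals the label near every zero. By (9), the functions $\alpha_m=\partial_{\bar z_m}\psi/X$ are smooth and satisfy
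$$|\alpha_m|+\Big|\frac{\psi(1-\psi)}X\Big|\le\frac{K_1^C}w,\qquad\partial_{\bar z_2}\alpha_1=\partial_{\bar z_1}\alpha_2 .$$

*Step 3: a decaying solution of $\partial_{\bar z_1}u=\alpha_1$.* Translate $b$ to the origin, and let $\beta_l$ be the second coordinates of the centers. Let $\Delta$ be the disc $|z_2|\le r$ with the discs $|z_2-\beta_l|<5s$ removed. Let $\chi$ be a cutoff with bounded gradient, supported in $|\xi|\le r$ and equal to one on $|\xi|\le r-1$. For $z_2\in\Delta$, define
$$u_\pm(z)=\frac1\pi\int\frac{\chi(\xi)\,\phi_\pm(z_1-\xi)\,\alpha_1(\xi,z_2)}{z_1-\xi}\,dA(\xi),\qquad\phi_\pm(v)=\exp\Big(\pm\frac{3iv}4-\frac{v^2}{16r}\Big).$$
Then $\partial_{\bar z_1}u_\pm=\chi\alpha_1$. For $|\xi|\le r$,
$$|\phi_\pm(z_1-\xi)|e^{-|\Im\xi|}\le\exp\Big(\mp\frac34\Im z_1+\frac{(\Im z_1)^2}{4r}-\frac{|z_1-\xi|^2}{16r}\Big).\tag{10}$$

Fix $|z_1|\le r_1:=r/1000$, and regard $S=u_+-u_-$ as a function of $z_2$. By (10), $|S|\le K_1^Ce^{r_1-|\Im z_2|}$. The kernel $(\phi_+-\phi_-)(v)/v$ is entire. Using $\partial_{\bar z_2}\alpha_1=\partial_{\bar z_1}\alpha_2$ and integrating by parts, we express $\partial_{\bar z_2}S$ as an integral over the support of $\nabla\chi$. Then (10) gives $|\partial_{\bar z_2}S|\le e^{-r/20}$.

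Subtract from $S$ the Cauchy transform of $\partial_{\bar z_2}S$ over $\Delta$. The resulting holomorphic function $S_0$ is bounded by $e^{2r_1}$ on $\Delta$, and by $e^{-r/25}$ where $|\Im z_2|\ge r/2$. Let $\omega$ be the harmonic measure of the arcs $|\Im z_2|\ge r/2$ in the full disc. The maximum principle gives
$$\log|S_0|\le2r_1-\frac r{25}\Big(\omega(z_2)-\sum_l\frac{\log(4r/|z_2-\beta_l|)}{\log(4r/5s)}\Big).$$
For $|z_2|\le r/2$ we have $\omega\ge2/9$. If also $|z_2-\beta_l|\ge1/r$ for all $l$, the sum is below $1/45$, because $r$ is a small power of $1/s$. At such points $|S|\le e^{-3r_1}$.

Cover the discs $|z_2-\beta_l|\le1/r$ by at most $q$ disjoint closed discs of radius at most $q/r$, and call their union $D_2$. Use (10) for $u_+$ when $\Im z_1\ge0$, and use $u_+=u_-+S$ otherwise. We obtain
$$|u_+|\le K_1^Ce^{-\frac23|\Im z_1|-|\Im z_2|}\quad\text{on }\mathcal D(0,r_1)\cap\{z_2\notin D_2\}.$$

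*Step 4: the label is constant.* On this set, $g=\psi-Xu_+$ is continuous, is holomorphic in $z_1$, and equals the label at every zero. The function
$$\frac{g(1-g)}X=\frac{\psi(1-\psi)}X+(2\psi-1)u_+-Xu_+^2$$
is also holomorphic in $z_1$. It is bounded by $K_1^Ce^{-|\Im z_1|/3-|\Im z_2|}$. For $|z_1|\le r_1/2$, the Poisson inequality improves this bound to $K_1^Ce^{-r_1/30-|\Im z_2|}$.

Consequently, $|g(1-g)|<\frac14$ on the connected set $\mathcal D(0,r_2)\cap\{z_2\notin D_2\}$, where $r_2=r_1/40$. There $\Re g$ never equals $\frac12$, so only one label occurs. Exchanging the variables gives the same conclusion on $\mathcal D(0,r_2)\cap\{z_1\notin D_1\}$, for an analogous set $D_1$.

Consider these two sets for $b$ and the two sets for a neighboring integer point. Their intersection contains a polydisc of radius $c_qr$ with a real center. If $X$ had no zero in it, $\log|X|$ would be pluriharmonic there. By (9), it would also equal $\log w+O(\log K_1)$ on the polydisc of half the radius. This contradicts the mean value property.

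All the labels in question therefore agree. After exchanging $X'$ and $X'^\#$ if necessary, every zero in $\mathcal D(b,r_2)\setminus(D_1\times D_2)$ has label 1, for every $b$.

*Step 5: the nodes are good.* Given a node, take $b$ nearest to its real part. The $1/r$-neighborhood of $D_1\times D_2$ meets at most $q^2$ of the fixed spheres in each range. So each range has a sphere that avoids this neighborhood and on which $|X|+|X^\#|\ge w/K_2$.

Suppose $|X(z)|\le w(z)/K_2^4$ at a point $z$ of that sphere. By (9), there is a zero within $K_2^{-3}$ of $z$. This zero is regular and has label 1. By (8), $|X'^\#(z)|\ge w(z)/(2K_2^2)$. Hence $|X|+|X'^\#|\ge w/K$ on the whole sphere. ∎

## Appendix F: Proof of Theorem III.1

Write $A\lesssim B$ if, for every $\delta>0$, $A\le n^\delta B$ with probability tending to one. Each $X(t)$ has bounded moments and, by [15], a bounded density on $\mathbb C$. Union bounds and a truncated first-moment estimate give
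$$\|X\|_\infty\lesssim1,\qquad\max_t|\nu_t|\lesssim1,\qquad\max_{t\in\mathcal T}|X(t)|^{-1}\lesssim n,\qquad\|1/X\|_{\mathcal T}\lesssim1 .\tag{11}$$

*Part (a).* Let $\mathbf h=\sigma\mathbf J^\dagger\boldsymbol\nu$ be the linearized error, so that $\Im\langle H,X\rangle=0$. Given $\mathbf x$, the variable $|\mathbf h|^2$ has mean $\sigma^2\kappa^{-2}\operatorname{trace}\mathbf Q^\dagger$. Its variance is at most $C\sigma^4\operatorname{trace}(\mathbf Q^\dagger)^2\lesssim\sigma^4nN$, by Theorem II.1. Thus
$$\frac{|\mathbf h|^2}{2N\sigma^2/\kappa^2}\to c_\kappa\quad\text{in probability.}\tag{12}$$
By Proposition III.1(i), the functionals $\boldsymbol\nu\mapsto H(t)$ have Euclidean norms $\lesssim\sigma$, uniformly in $t\in\mathbb T$. Moment bounds on a sufficiently fine grid then give $\|H\|_\infty\lesssim\sigma$.

By optimality, $\big\||\hat X|-|X|\big\|_{\mathcal T}\le2\sigma\|\boldsymbol\nu\|_{\mathcal T}$. It follows that $\max_{\mathcal T}|\hat X|\lesssim1$ and $\big\||\hat X|^2-|X|^2\big\|_2\lesssim\sigma$. Replace $\hat X$ by the associate from Proposition III.1(ii), applied with $\epsilon/2$. Put
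$$\tilde X=X+H,\qquad V=\hat X-\tilde X,\qquad d=|\hat X|-|\tilde X| .$$
Then $\Im\langle V,X\rangle=0$ and $\|V\|_4\lesssim n^{-1/2-\epsilon/2}$. We also have
$$2\Re(\bar XV)=|\hat X|^2-|\tilde X|^2-2\Re(\bar HV)-|V|^2 .$$
Apply Proposition III.1(i) to $V$ and absorb the last two terms on the left. This gives
$$\|V\|_4\lesssim\sqrt n\,\|d\|_{\mathcal T}.\tag{13}$$

On $\mathcal T$, let $u=1-y/|\tilde X|$. By (11), $|u|\lesssim\sigma/|X|$ uniformly. Hence $\|u\|_{\mathcal T}\lesssim\sigma$, and $\max|u|\le\frac12$ with probability tending to one. We use the identity
$$(y-|\hat X|)^2-(y-|\tilde X|)^2=(1-u)d^2+2\Re(u\tilde X\bar V)+u|V|^2 .$$
The average of its left side over $\mathcal T$ is nonpositive. Taylor expansion gives
$$u\tilde X=(\mathbf{Jh}-\sigma\boldsymbol\nu)\frac X{|X|}+e,\qquad|e|\lesssim\frac{\sigma^2}{|X|}.$$
The first term contributes nothing to the average of $\Re(u\tilde X\bar V)$, because $\mathbf J^T(\mathbf{Jh}-\sigma\boldsymbol\nu)=0$. Therefore
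$$\|d\|_{\mathcal T}^2\lesssim\sigma^2\|V\|_4+\sigma\|V\|_4^2 .$$
Combining this with (13) and $n\sigma\le n^{-\epsilon}$ gives $\|V\|_4\lesssim n\sigma^2\le\sigma n^{-\epsilon}$. Hence $|\hat{\mathbf x}-\mathbf x-\mathbf h|=o(\sigma n)$ in probability.

The chosen phase minimizes the distance to $\mathbf x$. The twin associates are at distance of order $n$, since $\langle X^\#,X\rangle\to0$ in probability. So (12) proves (a).

*Part (b).* Put $\tau=\sigma n^{\epsilon/4}$. Write $\mathbf x=\mathbf x^0+\tau\mathbf g$, where $\mathbf x^0$ and $\mathbf g$ are independent circular Gaussian images with pixel variances $1-\tau^2$ and $1$. Reveal $\mathbf x^0$ to the estimator, and let $\mathbf J^0,\mathbf Q^0$ be the matrices at $\mathbf x^0$. On $\mathcal T$,
$$|X|=|X^0|+\tau\mathbf J^0\mathbf g+\mathbf e,\qquad|e_t|\le\frac{\tau^2|G(t)|^2}{|X^0(t)|}.$$
By (11), $|\mathbf e|\lesssim n\tau^2\le\sigma n^{-\epsilon/2}$. Removing $\mathbf e$ therefore changes the joint law of $(\mathbf x^0,\mathbf g,\mathbf y)$ by $o(1)$ in total variation.

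In the resulting linear model, the posterior law of $\mathbf x$ is Gaussian with covariance
$$\boldsymbol\Sigma=\big(\kappa^2\sigma^{-2}\mathbf Q^0+2\tau^{-2}\mathbf I\big)^{-1}.$$
The matrix $\mathbf Q^0$ has the law of $\mathbf Q$, and $\tau/\sigma\to\infty$. So Theorem II.1 gives $\operatorname{trace}\boldsymbol\Sigma\ge(c_\kappa-o(1))\mathrm{CRB}_0$ in probability. Also, $\|\boldsymbol\Sigma\|\le\tau^2$. By the inequalities of Anderson and Chebyshev, any ball of squared radius $(1-\delta/2)c_\kappa\mathrm{CRB}_0$ has posterior probability $O(n^{\epsilon/2}/N)$.

With probability tending to one, $|\mathbf x-\mathbf x^0|\le2\tau n$. Only associates of $\check{\mathbf x}$ within $3\tau n$ of $\mathbf x^0$ can then matter. They lie on two circles, so for any fixed $\delta'>0$ they are covered by $O(n^{\epsilon/4})$ balls of radius $\delta'\sigma n$. Take $\delta'$ small and sum the posterior probabilities. Since $\mathrm{CRB}/\mathrm{CRB}_0\to c_\kappa$, this proves (b). ∎
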